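# Shift the Function, Not the Score: A Short Proof of Down Neighborhood Optimality under User Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fang, Dong, and Yi showed that their shifted inverse mechanism releases any monotonic function under user differential privacy with nearly optimal error on the down neighborhood of the input. Existing proofs rest on a sensitivity lemma, which uses monotonicity to transfer optimal deletions between neighboring instances. We give a proof with no such transfer. After replacing the function by its minimum over a ball of instances, the ordinary inverse sensitivity mechanism already has the required guarantee, by the triangle inequality. The same inequality handles the original algorithm. Monotonicity is used once, on the chain of deletions that the optimality argument needs anyway. All parameters of the original theorem are preserved.

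**CCS CONCEPTS:** Security and privacy → Database and storage security.

**KEYWORDS:** Differential privacy; Monotonic function; Inverse sensitivity

## 1 INTRODUCTION

Differential privacy (DP) limits how much the output of a computation may depend on any one person. When a person can own many tuples, possibly shared with others, even a count can be changed arbitrarily by one new user. Noise calibrated to the worst case is then useless, and one wants an error that depends only on the users who are present. Fang, Dong, and Yi [7] achieved this for all monotonic functions. This paper gives a simpler proof of their theorem.

### 1.1 The User-DP Model

We work in the model of [7]. Fix a possibly infinite universe of users and an integer $\ell\ge1$. An *instance* $V$ assigns a multiset $V(x)$ of tuples to each set $x$ of at most $\ell$ users, and its total number of tuples $|V|$ is finite. Write $V'\preceq V$ if $V'(x)\subseteq V(x)$ for all $x$.

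Two distinct instances are *neighbors*, $V\sim V'$, if one contains the other and there is a user $u$, the *witness*, such that $V(x)=V'(x)$ whenever $u\notin x$. Let $d$ be the shortest-path distance of this relation. The *ball* and the *down neighborhood* of radius $j$ are

$$B(V,j)=\{W: d(V,W)\le j\},\qquad N(V,j)=\{W\in B(V,j): W\preceq V\}.$$

To *delete* a user $u$ from $V$ is to empty every $V(x)$ with $u\in x$. The result belongs to $N(V,1)$.

### 1.2 Monotonic Functions

Let $f$ map instances to $[D]=\{0,1,\dots,D\}$. It is *monotonic* if $V'\preceq V$ implies $f(V')\le f(V)$. This covers every monotonic function of the multiset of tuples, such as sum, maximum, and distinct count. Put

$$\check f(V,j)=\min_{W\in N(V,j)}f(W),\qquad \tau=\left\lceil\frac2\varepsilon\ln\frac{D+1}{\beta}\right\rceil,$$

where $\varepsilon>0$ is the privacy budget and $\beta\in(0,1)$ is the failure probability. Let $\tau_0$ be the value of $\tau$ at $\beta=1/3$.

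### 1.3 Down Neighborhood Optimality

The benchmark, due to Dong et al. [5], is a private mechanism that is chosen with knowledge of $V$ and has to be accurate only on $N(V,\rho)$. A mechanism is $(\rho,c)$-down neighborhood optimal if, on every $V$, its error is within a factor $c$ of this benchmark (see Section 3.2).

The main theorem of [7] (Theorem 4.4 there, with Lemma 4.2) says that the mechanism `ShiftedInverse` is $\varepsilon$-DP, returns a value in $[\check f(V,2\tau),f(V)]$ with probability at least $1-\beta$, and is $(2\tau_0,4\tau_0)$-down neighborhood optimal.

### 1.4 Our Results

Since insertions cause the difficulty, earlier proofs work with down neighborhoods throughout. These are awkward to compare, because $N(V',j)$ need not lie in any down neighborhood of a neighbor $V$ of $V'$. We use full balls instead.

Let $g(V)$ be the minimum of $f$ on $B(V,\tau)$, and run the ordinary inverse sensitivity mechanism on $g$. That mechanism is private for every function. With probability at least $1-\beta$, it returns $g(W)$ for some $W$ within distance $\tau$ of $V$. Since

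$$V\in B(W,\tau)\subseteq B(V,2\tau),$$

the output lies between $\min_{B(V,2\tau)}f$ and $f(V)$. For monotonic $f$, this minimum is reached from $V$ by at most $2\tau$ deletions, and each deletion changes $f$ by at most twice the benchmark error. This is the whole argument. Section 4 gives the details, with the following outcomes.

1. The privacy, accuracy, and optimality guarantees of [7] hold for the ordinary inverse sensitivity mechanism applied to $g$. No new score has to be designed or analyzed.
2. The same inclusion of balls proves the theorem for `ShiftedInverse` itself, so the constants and running time of [7] are retained.
3. For both mechanisms, the order on instances plays no part in comparing neighbors. A single deletion chain identifies the minima and proves optimality, without downward local sensitivities.

Optimality is proved for $\varepsilon<\ln2$. The proof in [7] assumes $\varepsilon\le\ln 2$ through its Theorem 3.4. Section 4.3 shows that the optimality statement is false for every $\varepsilon\ge\ln2$, so our range is the largest possible.

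## 2 RELATED WORK

The idea of aiming at $\check f(V,\tau)$ rather than $f(V)$ belongs to Fang, Dong, and Yi [7], as does the telescoping sum along a deletion chain. Their central lemma shows that the sequences $\check f(V,\cdot)$ and $\check f(V',\cdot)$ of two neighbors interleave. It is proved by transferring an optimal deletion in each direction, with a tie-breaking rule and a case distinction on the witness.

The simplest earlier proof we know is Steinke's [11]; see also [10, Appendix A]. It proves the privacy and accuracy statements when each person holds one record. It counts the deletions needed to bring $f$ to at most $r$, and to below $r$, and uses monotonicity to show that these counts have sensitivity one. It then merges the two shifted counts into one loss, exhibits an output of small loss, and converts small loss back into bounds on $f$. To reach optimality, one must still add a deletion chain and a two-point lower bound. We keep these last two steps and the exponential mechanism, and replace the rest by the triangle inequality.

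Linder et al. [8] recast the mechanism as a reduction to a generalized interior point problem and extend it to black-box functions. Afzali et al. [1] treat vector-valued functions, while [3, 10] reduce the number of evaluations in statistical settings. We do not reprove these extensions.

Our tools are standard: the exponential mechanism [9], the inverse sensitivity mechanism [2], and the two-point lower bound [12]. Minima over balls, and scores given by nested intervals, appear in Durfee's treatment [6] of the approximate inverse sensitivity of [2]. There the intervals surround $f(V)$. For the maximum of single records, $g$ is the $(\tau+1)$-th largest value, and aiming at such an interior rank is common practice (e.g., [4]). What we add is the use of the ball minimum as the function to be released, and the resulting proof.

## 3 PRELIMINARIES

We need two textbook facts, and include their proofs.

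### 3.1 Differential Privacy

A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(V)\in E]\le e^\varepsilon\Pr[M(V')\in E]$ for all $V\sim V'$ and all events $E$.

**Lemma 3.1 (Exponential mechanism [9]).** *Let a loss $\lambda(V,r)\in[0,\infty]$ satisfy $\min_{r\in[D]}\lambda(V,r)=0$ for every $V$, and $\lambda(V',r)\le\lambda(V,r)+1$ for all $V\sim V'$ and all $r$. Sampling $r\in[D]$ with weight $e^{-\varepsilon\lambda(V,r)/2}$ is $\varepsilon$-DP, and gives $\lambda(V,r)\le\tau$ with probability at least $1-\beta$.*

*Proof.* Between neighbors, each weight changes by a factor of at most $e^{\varepsilon/2}$, and hence so does the total weight. This gives privacy. The total weight is at least $1$, while the outputs of loss above $\tau$ together weigh at most $(D+1)e^{-\varepsilon\tau/2}\le\beta$. ∎

For any function $g$ into $[D]$, the *inverse sensitivity mechanism* [2], denoted `Inverse`$(g)$, uses the loss $\min\{d(V,W):g(W)=r\}$, where $\min\emptyset=\infty$. This loss vanishes at $r=g(V)$ and is the distance from $V$ to a fixed set, so Lemma 3.1 applies.

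### 3.2 Down Neighborhood Optimality

With $M'$ ranging over all $\varepsilon$-DP mechanisms, the benchmark error is

$$\mathcal L(V,\rho)=\inf_{M'}\ \max_{W\in N(V,\rho)}\ \inf\left\{\xi:\Pr\big[|M'(W)-f(W)|\le\xi\big]\ge\tfrac23\right\}.\tag{1}$$

**Definition 1 ([5, 7]).** An $\varepsilon$-DP mechanism $M$ is *$(\rho,c)$-down neighborhood optimal* if $\Pr[|M(V)-f(V)|\le c\,\mathcal L(V,\rho)]\ge2/3$ for every $V$.

**Lemma 3.2 (Two-point bound; cf. [7, 12]).** *If $W,W'\in N(V,\rho)$ and $\varepsilon\, d(W,W')<\ln2$, then $|f(W)-f(W')|\le2\mathcal L(V,\rho)$.*

*Proof.* Let $\xi>\mathcal L(V,\rho)$. Some $\varepsilon$-DP mechanism $M'$ has error at most $\xi$ with probability at least $2/3$ on each of $W$ and $W'$. Thus $M'(W)$ is within $\xi$ of $f(W)$ with probability at least $2/3$. By privacy, it is within $\xi$ of $f(W')$ with probability at least $\frac23e^{-\varepsilon d(W,W')}>\frac13$. The two events intersect, so $|f(W)-f(W')|\le2\xi$. ∎

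## 4 A SHORT PROOF FOR MONOTONIC FUNCTIONS

### 4.1 The Mechanisms

For any $f$ into $[D]$, monotonic or not, define

$$m_j(V)=\min_{W\in B(V,j)}f(W).$$

These values are non-increasing in $j$, and $m_0=f$. If $d(V,W)\le a\le j$, the triangle inequality gives $B(V,j-a)\subseteq B(W,j)\subseteq B(V,j+a)$. Hence

$$m_{j+a}(V)\le m_j(W)\le m_{j-a}(V).\tag{2}$$

The first mechanism is `Inverse`$(m_\tau)$. Its loss refers to instances outside $V$, so we claim no running time for it. The second is the algorithm of [7].

> **Algorithm 1:** `ShiftedInverse` [7]
>
> **Input:** $V$, a monotonic $f$ into $[D]$, $\varepsilon$, and $\beta$
>
> 1. Compute $\check f(V,j)$ for $j\in[2\tau]$.
> 2. Let $\lambda(V,r)$ be the least $k\in[\tau]$ with $\check f(V,\tau+k)\le r\le\check f(V,\tau-k)$, or $\tau+1$ if there is none.
> 3. Return $r\in[D]$ sampled with weight $e^{-\varepsilon\lambda(V,r)/2}$.

This is exactly Algorithm 2 of [7]. Written out, $-\lambda(V,r)$ is the score used there: it equals $0$ at $\check f(V,\tau)$, equals $\tau-j$ on $[\check f(V,j),\check f(V,j-1))$ for $\tau<j\le2\tau$, equals $j-1-\tau$ on $(\check f(V,j),\check f(V,j-1)]$ for $0<j\le\tau$, and equals $-\tau-1$ elsewhere.

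The two mechanisms are closely related. By (2), for $k\in[\tau]$, the values of $m_\tau$ on $B(V,k)$ lie in

$$I_k(V)=[\,m_{\tau+k}(V),\ m_{\tau-k}(V)\,].$$

These intervals grow from $I_0(V)=\{m_\tau(V)\}$ to $I_\tau(V)=[m_{2\tau}(V),f(V)]$. We will see that they are the intervals of Algorithm 1 when $f$ is monotonic.

### 4.2 Analysis

Each mechanism needs only its own lemma below. Neither lemma assumes monotonicity.

**Lemma 4.1.** *`Inverse`$(m_\tau)$ is $\varepsilon$-DP, and its output lies in $I_\tau(V)$ with probability at least $1-\beta$.*

*Proof.* By Lemma 3.1, it is private and, with probability at least $1-\beta$, returns $m_\tau(W)$ for some $W\in B(V,\tau)$. Apply (2) with $a=j=\tau$. ∎

**Lemma 4.2.** *The same holds for Algorithm 1 run with $m_j(V)$ in place of $\check f(V,j)$.*

*Proof.* For $V\sim V'$ and $k<\tau$, (2) with $a=1$ gives $I_k(V)\subseteq I_{k+1}(V')$. Since $\lambda$ never exceeds $\tau+1$, it follows that $\lambda(V',r)\le\lambda(V,r)+1$ for all $r$. The loss is $0$ at $m_\tau(V)$, and is at most $\tau$ only on $I_\tau(V)$. Apply Lemma 3.1. ∎

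**Theorem 4.3.** *Let $f$ be monotonic, and let $M$ be `ShiftedInverse` or `Inverse`$(m_\tau)$.*

*(i) For all $\varepsilon>0$ and $\beta\in(0,1)$, $M$ is $\varepsilon$-DP, and for every $V$,*

$$\Pr\big[\check f(V,2\tau)\le M(V)\le f(V)\big]\ge1-\beta.$$

*(ii) For $\varepsilon<\ln2$ and $\beta=1/3$, $M$ is $(2\tau_0,4\tau_0)$-down neighborhood optimal.*

*Proof.* Fix $V$ and an integer $j\ge0$, and let $W$ minimize $f$ on $B(V,j)$. Let $u_1,\dots,u_t$, with $t\le j$, be the witnesses along a shortest path from $V$ to $W$. Delete them from $V$ one at a time, obtaining a chain $V=V_0,V_1,\dots,V_t$ in $N(V,j)$.

The instances $V$ and $W$ agree on every $x$ that contains none of the witnesses, and $V_t$ is empty on every other $x$. So $V_t\preceq W$, and monotonicity gives

$$m_j(V)\le\check f(V,j)\le f(V_t)\le f(W)=m_j(V).\tag{3}$$

Thus $m_j(V)=\check f(V,j)$ for all $V$ and $j$, and (i) is Lemma 4.1 or Lemma 4.2.

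If $\varepsilon<\ln 2$, Lemma 3.2 applies to each step of the same chain, so

$$f(V)-\check f(V,j)=\sum_{i=1}^t\big(f(V_{i-1})-f(V_i)\big)\le2j\,\mathcal L(V,j).\tag{4}$$

Taking $j=2\tau_0$ and using (i) proves (ii). ∎

### 4.3 Remarks on the Parameters

The proof is complete. The following remarks compare its parameters with those of [7].

*Running time.* By (3), each minimum is attained by deleting whole users. At most $\ell|V|$ users contribute to $V$, so Algorithm 1 needs at most $(\ell|V|+1)^{2\tau}$ evaluations of $f$. For fixed $\ell$, this is the $|V|^{O(\tau)}$ bound of [7].

*The range of $\varepsilon$.* Part (ii) fails for every $\varepsilon\ge\ln2$. Take $D=1$ and $f(V)=\min\{|V|,1\}$. Reporting $f(V)$ with probability $2/3$ and $1-f(V)$ otherwise is $(\ln2)$-DP, so $\mathcal L\equiv0$. On an instance with one user and one tuple, $f(V)=1$ but $\check f(V,\tau)=0$. There `ShiftedInverse` returns $0$ with probability above $1/2$, so no optimality ratio is possible.

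This restriction comes only from the constant in (1). If that $2/3$ is replaced by any $p$ with $e^\varepsilon/(1+e^\varepsilon)<p<1$, then $p+pe^{-\varepsilon}>1$. The proof of Lemma 3.2 then works for neighbors, and (ii) holds for that $\varepsilon$.

*Rounding.* In [7], $\tau_0$ is printed without its ceiling, as $\tau^*=\frac2\varepsilon\ln(3D+3)$. Part (ii) also holds with $(2\tau^*,4\tau^*)$. The outputs of loss at least $\tau_0-1$ together weigh at most $e^{\varepsilon/2}/3<1/2$, against weight $1$ for the output of loss zero. So the output lies in $I_{\tau_0-2}(V)$ with probability at least $2/3$, and (4) applies with $j=2\tau_0-2\le2\tau^*$.

*The optimality ratio.* For $\varepsilon<\ln2$, let $h\ge1$ be the largest integer with $h\varepsilon<\ln2$, so that $2h\ge(\ln2)/\varepsilon$. Lemma 3.2 covers $h$ steps of the chain at once, which is the usual group privacy argument (cf. [4]). The factor $2j$ in (4) then becomes $2\lceil j/h\rceil$. At the same radius $2\tau_0$, the ratio is therefore $O(\log(D+2))$, with no factor $1/\varepsilon$.

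## 5 FUTURE WORK

Several polynomial-time variants in [7] replace $\check f$ by values obtained from linear programs, and verify the interleaving property for each program separately. Lemmas 4.1 and 4.2 hold for any symmetric neighboring relation. It would be interesting to know whether these relaxations are all ball minima in one space of fractional instances, since their privacy would then follow from a single application of (2).

## REFERENCES

[1] Mohammad Afzali, Hassan Ashtiani, and Adam Smith. 2026. Private evaluation of high-dimensional functions. arXiv:2610.24477.

[2] Hilal Asi and John C. Duchi. 2020. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In *Advances in Neural Information Processing Systems*, Vol. 33, 14106–14117.

[3] Gavin Brown, Ephraim Linder, Mahbod Majid, and Vikrant Singhal. 2026. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.

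[4] Travis Dick, Alex Kulesza, Ziteng Sun, and Ananda Theertha Suresh. 2023. Subset-based instance optimality in private estimation. arXiv:2303.01262.

[5] Wei Dong, Juanru Fang, Ke Yi, Yuchao Tao, and Ashwin Machanavajjhala. 2022. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. In *Proc. ACM SIGMOD*.

[6] David Durfee. 2024. Instance-specific asymmetric sensitivity in differential privacy. In *Advances in Neural Information Processing Systems*. arXiv:2311.14681.

[7] Juanru Fang, Wei Dong, and Ke Yi. 2022. Shifted Inverse: A general mechanism for monotonic functions under user differential privacy. In *Proc. ACM CCS*. https://doi.org/10.1145/3548606.3560567

[8] Ephraim Linder, Sofya Raskhodnikova, Adam Smith, and Thomas Steinke. 2025. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

[9] Frank McSherry and Kunal Talwar. 2007. Mechanism design via differential privacy. In *Proc. IEEE FOCS*, 94–103.

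[10] Günter F. Steinke and Thomas Steinke. 2026. Privately estimating black-box statistics. In *Proc. COLT*. arXiv:2510.00322.

[11] Thomas Steinke. 2023. Beyond local sensitivity via down sensitivity. https://differentialprivacy.org/down-sensitivity/

[12] Salil Vadhan. 2017. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*. Springer, 347–450.
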